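# The computing cost of weak signal in high dimensional linear regression: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under strong correlation, a true model may be identifiable by exhaustive search and still be missed by fast methods. We study how much computation its recovery takes, with $p$ features, at most $q$ nonzero coefficients and Gaussian noise of known variance. Our procedure, Perturb-and-Match, draws the two halves of the model separately and joins them by hashing. On every design with normalized columns, if the coefficients are at most $p^{o(1)}\sigma/\sqrt n$, it returns a $q$-sparse estimate with prediction error $O(\sigma^2q\log p/n)$ in about the square root of the time of exhaustive search. Suppose instead that a restricted eigenvalue condition holds with constant $\kappa\ge p^{-o(1)}$ at a large multiple of $q$, and that the model is identifiable with a large constant margin. If $\beta_{\min}\ge(\sigma/\kappa)\sqrt{2r\log p/n}$, the procedure selects the true model in time $p^{(1-r)_+\lceil q/2\rceil+\eta q}$, up to a fixed polynomial, for any prescribed $\eta>0$. For fixed $q$, small $\kappa$ and $(1-r)\lceil q/2\rceil>1$, the exponent $(1-r)\lceil q/2\rceil$ cannot be improved by any algorithm unless the planted $q$-SUM conjecture fails.

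**MSC subject classifications:** Primary 62J07; secondary 68Q17.

**Keywords and phrases:** Beta-min condition, computing cost, data perturbation, restricted eigenvalue, subset selection, weak signal.

## 1. Introduction

Fast feature selection needs more from the data than exhaustive search does. Best subset selection succeeds once the true model is separated from its competitors of the same size [19, 21], but it visits about $p^q$ models. LASSO needs the Irrepresentable condition [26]. Nonconvex penalties need a Beta-min condition whose threshold grows as the design becomes more correlated [17, 22]. Between these requirements lie models that the data identify but that we do not know how to find quickly.

Zhang [23] proposed to pay for such models with computation. His Perturbed LASSO (PLA) collects candidate models from $H$ random perturbations of the data and chooses among them by an information criterion. His Theorem 1 relates $H$, the coefficients and a restricted eigenvalue to the probability that the true model is collected. That bound does not reveal the price of a weak coefficient. If a single coefficient is below half of its threshold, the guaranteed success probability of one perturbation is at most $p^{-32q^{5/2}}$, which is less than that of a random guess. We ask what the price is, when all algorithms are allowed.

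Earlier answers are of two kinds. On the side of hardness, polynomial time methods must pay for a small restricted eigenvalue [8, 24], there is evidence from low-degree polynomials for a gap in sample size [15], and there are fine-grained bounds for sparse least squares with an arbitrary response [10]. These results do not give the running time as a function of the signal strength.

On the side of algorithms, Kelner et al. [14] reduced the time for prediction with arbitrary Gaussian designs to $p^{q-\Omega(1/q)}$, with no bound on the coefficients. Prediction is easy when the support is random [5], and a path that trades computation for accuracy is studied in [25]. Closest to our method, Price, Silwal and Zhou [18] combined the meet-in-the-middle idea [11] with nearest neighbour search to solve sparse linear systems approximately. In regression, however, an approximate nearest neighbour of the response is only guaranteed to be accurate to the length of the noise vector, about $\sigma\sqrt n$. Weak signals require accuracy $\sigma\sqrt{q\log p}$.

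We close this gap with a procedure called Perturb-and-Match (PAM), and prove three results.

1. On every design, with coefficients at most $p^{o(1)}\sigma/\sqrt n$, the prediction and selection guarantees of exhaustive search are attained, up to constants, in about the square root of its time (Theorem 1).
2. Suppose that the restricted eigenvalue at a large multiple of $q$ is at least $\kappa\ge p^{-o(1)}$, and that the model is identifiable with a large margin. Then a coefficient $\beta_j^0$ adds about $\frac12\{\log(p/q)-n\kappa^2(\beta_j^0)^2/(2\sigma^2)\}_+$ to the logarithm of the time that PAM needs (Theorem 2).
3. For fixed $q$, equal coefficients and small $\kappa$, the resulting exponent is optimal among all algorithms whenever it exceeds an absolute constant, under the planted $q$-SUM conjecture (Theorem 3).

The factor $\frac12$ appears because PAM never lists the candidate models. It includes the two halves of the true model in separate lists, and searches all pairs in nearly the time needed to read the lists.

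Section 2 gives the setting. Section 3 describes PAM and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model setting

We observe
$$\mathbf Y=\mathbf X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{2.1}$$
where $\mathbf X$ is a deterministic $n\times p$ matrix with $n\le p$, whose columns have squared length at most $n$. The true model is $S=\operatorname{supp}(\beta^0)$, with $|S|\le q\le p/2$, and $\beta^0_{\min}=\min_{j\in S}|\beta_j^0|$. Both $q$ and $\sigma$ are known.

We write $\|\cdot\|$ for the Euclidean norm, $b_T$ for the vector $b$ with its entries outside $T$ set to zero, and $P_T$ for the projection onto the span of the columns in $T$. Put $h=\lceil q/2\rceil$.

The model is *identifiable with margin $K$* if
$$\|(I-P_T)\mathbf X\beta^0\|^2\ge K\sigma^2|S\setminus T|\log p\quad\text{for all }|T|\le q.\tag{2.2}$$
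This is the usual separation condition for best subset selection. A margin of this order is necessary in the minimax sense [19, 21].

The design satisfies the restricted eigenvalue condition $\mathrm{RE}(s,\kappa)$, in the form used in [3], if
$$\|\mathbf Xv\|\ge\kappa\sqrt n\,\|v\|\quad\text{whenever }\|v\|_1\le\sqrt s\,\|v\|.\tag{2.3}$$
Here $s\ge1$, so $\kappa\le1$. When we use (2.3), the constant $\kappa$ is known.

Time is measured on a random access machine. We follow the customary conventions that real numbers are stored to a polylogarithmic number of digits, that rounding errors are not tracked, and that a linear or second order cone program is solved in time polynomial in its size.

## 3. Proposed method

### 3.1. Identifiability and the restricted eigenvalue

Condition (2.2) concerns sparse vectors only. Condition (2.3) also covers dense vectors with small $L_1$ norm, so $\kappa$ can be small, or zero, in a well identified problem. The two conditions play different roles below. Identifiability lets us recognize the true model. The restricted eigenvalue provides noisy hints about where to look for it, with noise level $\sigma/(\kappa\sqrt n)$.

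Define the *deficit* of an informative feature by
$$e_j=\frac1{\log p}\left(\log\frac pq-\frac{n\kappa^2(\beta_j^0)^2}{2\sigma^2}\right)_+,\qquad j\in S.$$
Roughly, a positive deficit means that $qp^{e_j}$ useless features may receive hints as strong as that of feature $j$. Order the deficits as $e_{(1)}\ge e_{(2)}\ge\cdots$ and let
$$E=e_{(1)}+e_{(3)}+e_{(5)}+\cdots\ \le\ \frac12\sum_{j\in S}e_j+\frac12.\tag{3.1}$$

### 3.2. The algorithm: Perturb-and-Match (PAM)

In this subsection, in Proposition 3.1 and in the Appendix, we replace $(\mathbf X,\mathbf Y,\beta^0)$ by $(\mathbf X/\sqrt n,\mathbf Y/\sigma,\sqrt n\beta^0/\sigma)$. Thus $\sigma=1$ and the columns have length at most one.

PAM has two tuning parameters: the number of draws $H\ge4$, and $\delta\le1/2$ with $1/\delta$ an integer. Put
$$\lambda=\sqrt{2\log p},\quad \rho=3\lambda\sqrt q,\quad C=16/\delta,\quad\gamma=1/(2C^2),\quad\Gamma=450C^4 .$$

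**Step 1 (Inclusion).** Draw a list $\mathcal U$ of $H$ vectors with at most $h$ nonzero entries, and a list $\mathcal V$ of $H$ vectors with at most $q-h$. The draws are independent given the data, and are of one of two types.

*Uniform draws* use a bound $\|\beta^0\|_\infty\le B\lambda$. Choose a support of the allowed size uniformly, and fill it with independent uniform values from $[-(B+1)\lambda,(B+1)\lambda]$.

*Perturbed draws* use $\mathrm{RE}(s,\kappa)$ with $s=256q/\delta^3$. Let $k=\lceil\delta q\rceil$. For each vector $a$ needed below, compute from $\mathbf X$ alone a vector $w_a$ such that
$$\|w_a\|\le\|a\|/\kappa,\qquad\|\mathbf X'w_a-a\|_\infty\le\|a\|/\sqrt s.\tag{3.2}$$
It exists by Lemma 3. Then proceed as follows.

(a) Let the pilot $\hat b$ minimize $\|b\|_1$ subject to $|w_a'(\mathbf Y-\mathbf Xb)|\le2k\lambda/\kappa$ for all $a\in\{0,\pm1\}^p$ with exactly $k$ nonzero entries. If there is no feasible point, let $\hat b=0$.

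(b) A *pattern* is a vector with at most $k$ nonzero entries, all in $\{\pm\delta\lambda,\pm2\delta\lambda,\dots,\pm\lambda\}$. For a pattern $a$, define
$$Z(a)=\kappa\{a'\hat b+w_a'(\mathbf Y-\mathbf X\hat b)\},\qquad d(a)=\sum_{j:a_j\ne0}\Big(\log\frac pq-\frac{a_j^2}2\Big)_+ .$$
Retain $a$ if $Z(a_I)\ge\|a_I\|^2-3\delta k\lambda^2$ for every $I\subseteq\operatorname{supp}(a)$. The zero pattern is always retained.

(c) For one draw, sample $\lceil q/k\rceil$ retained patterns independently, with probabilities proportional to $e^{-d(a)}$. Let $J$ be the union of their supports. If $|J|$ exceeds the allowed size, return zero. Otherwise return the vector supported on $J$ with entries $\hat b_j+(\lambda/\kappa)\xi_j$, where the $\xi_j$ are independent with density $e^{-|x|}/2$.

The vectors $w_a$ are contrasts of the kind used in [12, 13]. Examining small blocks of features to gain a better sparsity range has a precedent in [7].

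**Step 2 (Matching).** Call $\mathbf X(u+v)$, with $u\in\mathcal U$ and $v\in\mathcal V$, a *candidate*. Set
$$t_*=\lceil\gamma^{-1}\log n\rceil,\qquad R_t=4(C+3)\rho\,(1-\gamma)^{(t-t_*)/2},\qquad\nu_0=\mathbf Y .$$
For $t=0,\dots,t_*$, do the following.

(a) Build $\lceil2H^\delta\log\{p(t_*+1)\}\rceil$ new independent tables. Each uses a hash function
$$\psi(x)=\Big(\Big\lfloor\frac{g_i'x}{CR_t}+\omega_i\Big\rfloor\Big)_{i\le\ell},\qquad\ell=\lceil3\log_2H\rceil,$$
with independent $g_i\sim N(0,I_n)$ and $\omega_i$ uniform on $[0,1]$. Put $u$ in bucket $\psi(\mathbf Xu)$ and $v$ in bucket $\psi(\nu_t-\mathbf Xv)$.

(b) In each table, find the pair sharing a bucket whose candidate $m$ has the largest score $\langle\mathbf Y-\nu_t,m\rangle$. The score is additive in $u$ and $v$, so only the best $u$ and the best $v$ of each bucket are needed.

(c) Among these winners, keep those with $\|m-\nu_t\|\le CR_t$, and let $m_t$ be the one with the largest score. If there is none, let $m_t$ be any candidate. Set $\nu_{t+1}=(1-\gamma)\nu_t+\gamma m_t$.

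Let $\tilde\beta=u+v$ for the pair that gives $m_{t_*}$. This vector is $q$-sparse.

The hash functions are those of [6]. The update is a conditional gradient step over a shrinking neighbourhood, as in Garber and Hazan [9]. Hashing supplies the local linear optimization that such a step requires, and the steps in turn remove noise from the point at which we hash.

**Step 3 (Selection).** Let $\hat S$ minimize
$$\mathrm{IC}(T)=\|(I-P_T)\mathbf Y\|^2+18|T|\log p$$
over all $T$ with $|T|\le q$ and $|T\setminus\operatorname{supp}(\tilde\beta)|\le\delta q$.

### 3.3. Theory

The first result reduces estimation and selection to inclusion of the two halves. The lists may depend on $\mathbf Y$ in any way.

**Proposition 3.1.** *Let $p\ge3$. Outside an event of probability at most $7/p$, the following holds. If some $u\in\mathcal U$ and $v\in\mathcal V$ satisfy $\|\mathbf X(u+v-\beta^0)\|\le\rho$, then*
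$$\|\mathbf X(\tilde\beta-\beta^0)\|^2\le\Gamma q\log p .$$
*If in addition (2.2) holds with $K\ge\Gamma/\delta$, then $\hat S=S$.*

Fix $\eta\in(0,1)$ and take $\delta=1/\lceil c_1/\eta\rceil$, where $c_1\ge20$ is a sufficiently large absolute constant. Then $\delta$, $\Gamma$ and $K_\eta=\Gamma/\delta$ depend only on $\eta$. We show in the Appendix that for $p\ge p_0(\eta)$, with either type of draw, PAM runs in time at most
$$p^{\eta q}H^{\eta}\,(H+p^{c_0}),\tag{3.3}$$
where $c_0$ is an absolute constant. The theorems are stated in the original units of (2.1).

**Theorem 1 (every design).** *Suppose that $\|\beta^0\|_\infty\le B\sigma\sqrt{2\log p/n}$ for a known $B$, and that $p\ge p_0(\eta)$. Run PAM with uniform draws and*
$$H=\Big\lceil2\binom ph(B+1)^h\log p\Big\rceil .$$
*With probability at least $1-9/p$,*
$$n^{-1}\|\mathbf X(\tilde\beta-\beta^0)\|^2\le\Gamma\sigma^2q\log p/n,$$
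*and, if the model is identifiable with margin $K_\eta$, also $\hat S=S$.*

**Theorem 2 (signal strength against computation).** *Suppose that $\mathrm{RE}(256q/\delta^3,\kappa)$ holds with $\kappa\ge p^{-\delta}$, and that the model is identifiable with margin $K_\eta$. For every $H\ge4$, PAM with perturbed draws satisfies*
$$\Pr(\hat S=S)\ge1-2\big(1-p^{-E-\eta q}\big)^H-o(1),\tag{3.4}$$
*where $E$ is given by (3.1). The term $o(1)$ depends only on $\eta$ and $p$, and vanishes as $p\to\infty$.*

We note four consequences.

1. Both theorems allow $q$ to grow with $p$. Theorem 2 needs no upper bound on the coefficients, no upper sparse eigenvalue and no Irrepresentable condition.

2. With $H=\lceil p^{E+2\eta q}\rceil$, selection is consistent and the time is $p^{\max(E,c_0)+O(\eta q)}$. In particular, if
$$\beta^0_{\min}\ge\frac\sigma\kappa\sqrt{\frac{2r\log p}n},\tag{3.5}$$
then $E\le(1-r)_+\lceil q/2\rceil$, and this bound can be used in place of $E$.

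3. For fixed $q$ and $r\ge1$, taking $\eta$ small gives a polynomial time whose degree does not depend on $q$. The next section shows, conditionally, that this fails for every $r<1$.

4. Taking $T=S\setminus\{j\}$ in (2.2) gives $n(\beta_j^0)^2\ge K\sigma^2\log p$. A deficit can therefore be positive only if $\kappa^2<2/K$. The signals that computation recovers are those that correlation has made weak.

## 4. Lower bounds on the computing cost

Fix $q\ge3$ and $A\ge q$, and let $Q=2^{\lceil A\log_2M\rceil}$. In the *$q$-SUM problem* we are given $q$ lists of $M$ elements of $\mathbb Z_Q$ and a target, and must find one entry from each list so that these entries add up to the target. In the *planted* problem, the entries are independent and uniform, and the target is the sum of one uniformly chosen entry from each list. Meeting in the middle solves both in time $M^{\lceil q/2\rceil+o(1)}$. We use two conjectures about randomized algorithms.

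* **Worst-case conjecture** (see [1]). For each $q\ge3$ and $\epsilon>0$ there is an $A$ for which $q$-SUM cannot be solved in time $O(M^{\lceil q/2\rceil-\epsilon})$.
* **Planted conjecture** (see [2, 16]). For all $q\ge3$, $A\ge q$ and $\epsilon>0$, no algorithm with time $O(M^{\lceil q/2\rceil-\epsilon})$ solves the planted problem with probability at least $1/2$ for all large $M$.

We use the planted conjecture with $A>q$, which is called the sparse regime in [2].

Let $\mathcal C(q,r,s,\kappa,K)$ consist of all pairs $(\mathbf X,\beta^0)$ of Section 2 that satisfy (2.2), (2.3) and (3.5). An algorithm *selects on $\mathcal C$* if, for all large $p$ and every pair in $\mathcal C$, it returns $S$ with probability at least $2/3$. It may know all the parameters of the class.

**Theorem 3.** *Fix $q\ge3$, $r\in(0,1)$ and $s,K\ge1$.*

*(a) Assume the planted conjecture and $(1-r)\lceil q/2\rceil>1$. For every $\epsilon>0$ there is a $\kappa_0>0$ such that, for each fixed $\kappa\in(0,\kappa_0]$, no algorithm selects on $\mathcal C(q,r,s,\kappa,K)$ in time*
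$$O\big(p^{(1-r)\lceil q/2\rceil-\epsilon}\big).$$

*(b) Assume the worst-case conjecture. If an algorithm selects on $\mathcal C(q,r,s,1/\log p,K)$ in time $O(p^x)$ with $x\ge1$, then $x\ge\lceil q/2\rceil-qr$. This remains true if all nonzero coefficients are known to equal the right side of (3.5).*

Combine part (a) with Theorem 2. For fixed $q$ and $\epsilon$, for large enough $s$ and $K$, and then for small enough $\kappa$, the best possible exponent of $p$ in the running time is within $\epsilon$ of
$$(1-r)\lceil q/2\rceil,$$
provided that this number exceeds $\max(c_0,1)$ and the planted conjecture holds.

Part (b) uses no average-case assumption. Its instances have $B\le\log p$. Letting $r\to0$ shows that the exponent $\lceil q/2\rceil$ of Theorem 1 cannot be lowered when $B=\log p$. This also applies to $q$-sparse estimation at the rate of Theorem 1, because for large $K$ such an estimate has support $S$.

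## 5. Discussion

The trade-off proposed in [23] has a simple form in well identified problems. The logarithm of the computing cost falls linearly in the squared signal strength, at a slope set by the restricted eigenvalue, until the threshold $(\sigma/\kappa)\sqrt{2\log(p/q)/n}$ is reached.

The results have limits. The lower bounds are conditional, and concern fixed $q$ and equal coefficients. The margin $K_\eta$ and the order of the restricted eigenvalue grow as $\eta$ decreases, so we do not determine the cost at the boundary of identifiability. Finally, our constants are large and PAM stores both lists. We make no claim about its performance at practical problem sizes.

## Appendix A: Proofs

We use the normalization of Section 3.2 and write $\mu=\mathbf X\beta^0$. If $P$ is a fixed projection of rank at most $i$, Gaussian concentration gives
$$\Pr(\|P\varepsilon\|>\sqrt i+x)\le e^{-x^2/2}.\tag{A.1}$$

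**Lemma 1.** *Let $p\ge3$.*

*(i) With probability at least $1-2/p$, we have $\|\varepsilon\|\le\rho\sqrt n$ and $|\langle\varepsilon,\mathbf Xv\rangle|\le\rho\|\mathbf Xv\|$ for all $2q$-sparse $v$.*

*(ii) If (2.2) holds with $K>70$, then with probability at least $1-4/p$ the set $S$ is the unique minimizer of $\mathrm{IC}$ over $|T|\le q$.*

*Proof.* (i) Apply (A.1) to the at most $p^{2q}$ sets of size $2q$. With probability at least $1-1/p$, all of them satisfy $\|P_T\varepsilon\|\le\sqrt{2q}+\lambda\sqrt{2q+1}\le\rho$. With the same probability, $\|\varepsilon\|\le\sqrt n+\lambda\le\rho\sqrt n$.

(ii) For $T\ne S$, let $i=|S\setminus T|+|T\setminus S|$ and $\Delta=\|(I-P_T)\mu\|$. The residual sum of squares of $T$ minus that of $S$ is at least
$$\Delta^2+2\langle\varepsilon,(I-P_T)\mu\rangle-\|(P_{S\cup T}-P_S)\varepsilon\|^2 .$$
Except with probability $2p^{-2i}$, this is at least
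$$\Delta^2-4\Delta\sqrt{i\log p}-9i\log p\ \ge\ \Delta^2/2-17i\log p .$$
At most $p^i$ sets have a given $i$, so the total failure probability is at most $4/p$. Adding the penalties gives
$$\mathrm{IC}(T)-\mathrm{IC}(S)\ge\{(K/2-35)|S\setminus T|+|T\setminus S|\}\log p>0.\qquad\square$$

**Lemma 2.** *Condition on everything before round $t$ of Step 2, and let $m^*$ be a candidate with $\|m^*-\nu_t\|\le2R_t$. With probability at least $1-1/\{p(t_*+1)\}$,*
$$\|m_t-\nu_t\|\le CR_t\quad\text{and}\quad\langle\mathbf Y-\nu_t,m_t-m^*\rangle\ge0.\tag{A.2}$$

*Proof.* A pair with candidate $m$ agrees in one coordinate of $\psi$ with probability
$$\mathbb E\big(1-|g|\,\|m-\nu_t\|/(CR_t)\big)_+,\qquad g\sim N(0,1).$$
For $m^*$ this is at least $1-2/C\ge2^{-4/C}$. Since $2^\ell\le H^4$, the pair giving $m^*$ shares a bucket with probability at least $H^{-16/C}=H^{-\delta}$.

If $\|m-\nu_t\|>CR_t$, the probability for one coordinate is at most $\mathbb E(1-|g|)_+\le(2\pi)^{-1/2}<1/2$. Hence some such pair shares a bucket with probability at most $H^22^{-\ell}\le1/H$.

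Thus, with probability at least $H^{-\delta}-H^{-1}\ge H^{-\delta}/2$, a table joins the pair giving $m^*$ and joins no distant pair. The winner of such a table satisfies (A.2), and then so does $m_t$. The number of independent tables gives the stated bound. $\square$

The next two lemmas concern perturbed draws under $\mathrm{RE}(s,\kappa)$. Note that $\delta q\le k\le q$ and $\sqrt{ks}\ge16q/\delta$.

**Lemma 3.** *Vectors satisfying (3.2) exist. Put $G_a=\kappa w_a'\varepsilon$, a centered normal variable of variance at most $\|a\|^2$. With probability $1-o(1)$,*
$$\|\hat b-\beta^0\|_1\le16q\lambda/\kappa,\qquad|Z(a)-\kappa a'\beta^0-G_a|\le\delta k\lambda^2\ \text{ for all patterns }a.\tag{A.3}$$

*Proof.* Every $v$ satisfies $\|v\|\le\|\mathbf Xv\|/\kappa+\|v\|_1/\sqrt s$, as one sees by considering vectors inside and outside the cone in (2.3). The compact convex set
$$\{\mathbf X'w+z:\ \|w\|\le\|a\|/\kappa,\ \|z\|_\infty\le\|a\|/\sqrt s\}$$
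therefore has support function at least $\|a\|\|v\|\ge a'v$ at every $v$. It follows that the set contains $a$, which gives (3.2).

The vector $\beta^0$ is feasible for the pilot program except with probability $2(2p)^kp^{-4k}$. Suppose that it is feasible, and let $f=\hat b-\beta^0$. Minimality gives $\|f\|_1\le2\|f_S\|_1$. Let $a$ be the sign vector of the $k$ largest entries of $f$ in absolute value, with any sign at a zero entry. Then $\|f_S\|_1\le(q/k)a'f$, and
$$a'f\le|w_a'\mathbf Xf|+\sqrt{k/s}\,\|f\|_1\le4k\lambda/\kappa+\sqrt{k/s}\,\|f\|_1 .$$
Hence $\|f\|_1\le8q\lambda/\kappa+\|f\|_1/2$, which is the first bound.

For a pattern $a$ we have $\|a\|\le\lambda\sqrt k$ and
$$Z(a)-\kappa a'\beta^0-G_a=\kappa(a-\mathbf X'w_a)'f .$$
The right side is at most $16q\lambda^2\sqrt{k/s}\le\delta k\lambda^2$ in absolute value. $\square$

Let $S_1$ and $S_2$ contain the informative features whose deficits have odd and even rank, respectively. Then $|S_1|\le h$ and $|S_2|\le q-h$, and each set has total deficit at most $E$.

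**Lemma 4.** *With probability $1-o(1)$ the data satisfy (A.3) and are such that the set $J$ of one perturbed draw obeys*
$$\Pr(J=S_i\mid\mathbf Y)\ge p^{-E-18\delta q},\qquad i=1,2 .$$

*Proof.* We show that patterns covering $S_i$ are retained, and that the total weight of the retained patterns is small.

For $j\in S$, round $\min(\kappa|\beta_j^0|,\lambda)$ up to a multiple of $\delta\lambda$ and attach the sign of $\beta_j^0$. Call the result $a_j^*$. Then
$$\kappa a_j^*\beta_j^0\ge(a_j^*)^2-\delta\lambda^2,\qquad\{\log(p/q)-(a_j^*)^2/2\}_+\le e_j\log p .$$
Split each $S_i$ into $\lceil q/k\rceil\le1/\delta$ blocks of size at most $k$, some possibly empty. Under (A.3), the restriction of $a^*$ to a block is retained if $G_{a_I^*}\ge-\delta k\lambda^2$ for all subsets $I$ of the block. This fails for some block with probability at most $(2/\delta)2^kp^{-\delta^2k}=o(1)$.

Let $W=\sum e^{-d(a)}$, where the sum is over the retained patterns. Under (A.3), if $a$ is retained, then $c=a_{S^c}$ satisfies $G_c\ge\|c\|^2-4\delta k\lambda^2$. For a fixed $c$, Markov's inequality applied to $e^{G_c}$ bounds the probability of the latter event by $p^{8\delta k}e^{-\|c\|^2/2}$. Also
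$$d(a)+\|c\|^2/2\ge\|c\|_0\log(p/q).$$
Summing separately over the parts of $a$ inside and outside $S$, we get
$$\mathbb E\big[W1_{(\mathrm A.3)}\big]\le p^{8\delta k}\sum_{i\le k}\binom qi\Big(\frac2\delta\Big)^i\ \sum_{i\le k}\binom pi\Big(\frac{2q}{\delta p}\Big)^i\le p^{8\delta k}\Big(\frac{2e}{\delta^2}\Big)^{2k}.$$
The last step uses $\sum_{i\le k}x^i/i!\le(ex/k)^k$ for $x=2q/\delta\ge k$. Hence $W\le p^{9\delta k}$ with probability $1-o(1)$.

On these events, a draw picks the block patterns of $S_i$ in order with probability at least $p^{-E}W^{-\lceil q/k\rceil}$. Since $k\lceil q/k\rceil\le2q$, the lemma follows. $\square$

### Proof of Proposition 3.1

Assume the event of Lemma 1(i), and fix a candidate $m^*$ with $\|m^*-\mu\|\le\rho$. Write $f_t=\nu_t-\mu$. We show by induction that $\|f_t\|\le R_t$. This holds at $t=0$, because $f_0=\varepsilon$ and $R_0\ge\rho\sqrt n$.

Suppose that $\|f_t\|\le R_t$. Then $\|m^*-\nu_t\|\le2R_t$, so Lemma 2 applies. We may assume (A.2), at a total cost of $1/p$ over all rounds. Now $\mathbf Y-\nu_t=\varepsilon-f_t$, and $m_t-m^*$ is the image of a $2q$-sparse vector. Therefore
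$$\langle f_t,m_t-m^*\rangle\le\langle\varepsilon,m_t-m^*\rangle\le\rho\|m_t-m^*\|\le(C+2)\rho R_t .$$
The noise enters only through a difference of two candidates, so the dependence of $\nu_t$ on the data is harmless. Since $R_t\ge4(C+3)\rho$,
$$\langle f_t,m_t-\nu_t\rangle=\langle f_t,m_t-m^*\rangle+\langle f_t,m^*-\mu\rangle-\|f_t\|^2\le R_t^2/4-\|f_t\|^2 .$$
Using $f_{t+1}=f_t+\gamma(m_t-\nu_t)$, we obtain
$$\|f_{t+1}\|^2\le(1-2\gamma)\|f_t\|^2+\gamma R_t^2/2+\gamma^2C^2R_t^2\le(1-\gamma)R_t^2=R_{t+1}^2 .$$
This completes the induction. In the last round,
$$\|m_{t_*}-\mu\|\le4(C+1)(C+3)\rho\le5C^2\rho,$$
and the square of the right side is $\Gamma q\log p$.

Now apply (2.2) with $T=\operatorname{supp}(\tilde\beta)$. It gives $|S\setminus T|\le\Gamma q/K\le\delta q$. Thus $S$ is examined in Step 3, and Lemma 1(ii) gives $\hat S=S$. The failure probabilities add up to at most $7/p$. $\square$

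### Proof of the time bound (3.3)

For large $p$ there are at most $(1+2p/\delta)^k\le p^{2k}$ patterns, and at most as many sign vectors. Since $k\le\delta q+1$, the contrasts, the pilot and a sampling table for the patterns cost $p^{O(\delta q)+O(1)}$, with absolute implied constants. After that, each draw costs a polynomial in $q\log p$.

For one hash table, first compute $\mathbf X'g_i$ for $i\le\ell$ and $\mathbf X'(\mathbf Y-\nu_t)$. Hashing, sorting and scoring the lists then give a total cost of $O\{\ell(np+Hq+H\log H)\}$. There are $O_\delta(H^\delta\log^2p)$ tables in all.

Step 3 fits at most $2^q(p+1)^{\delta q}$ models. Adding these costs gives (3.3) when $c_1$ and $p$ are large enough. $\square$

### Proofs of Theorems 1 and 2

For $|J|\le q$, call a vector $b$ *good for $J$* if it is supported on $J$ and $\|\mathbf X(b-\beta_J^0)\|^2\le q\lambda^2$. If $b$ is uniform on the cube $\beta_J^0+[-\lambda,\lambda]^J$, this squared length has mean at most $q\lambda^2/3$. Hence the good vectors fill at least two thirds of the cube.

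Suppose that $J_1$ and $J_2$ are disjoint and cover $S$, that $u$ is good for $J_1$, and that $v$ is good for $J_2$. Then $\|\mathbf X(u+v-\beta^0)\|\le2\lambda\sqrt q\le\rho$, and Proposition 3.1 applies.

For Theorem 1, choose such sets with sizes $h$ and $q-h$. A uniform draw is good for its set with probability at least $\frac23\{\binom ph(B+1)^h\}^{-1}$. Each list therefore lacks a good vector with probability at most $p^{-4/3}$. This proves Theorem 1.

For Theorem 2, take $J_i=S_i$ and condition on data satisfying Lemma 4. Given $J=S_i$, the density of a perturbed draw on the cube is at least
$$\Big(\frac\kappa{2\lambda}\Big)^{|J|}\exp\Big(-\frac\kappa\lambda\|\hat b-\beta^0\|_1-|J|\Big).$$
By (A.3), the draw is then good with probability at least $\frac23\kappa^qe^{-17q}$, which is at least $p^{-2\delta q}$ for large $p$. Together with Lemma 4, each draw is good with conditional probability at least $p^{-E-20\delta q}\ge p^{-E-\eta q}$. Independence of the draws and Proposition 3.1 give (3.4). $\square$

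### Proof of Theorem 3

We turn a $q$-SUM instance into a regression with two blocks of rows. The first block encodes the instance and makes the model identifiable. The second provides the restricted eigenvalue. The main task is to simulate the responses of the second block without knowing the solution.

**Step 1: The regression.** Let $\zeta\in(0,1)$ be small and let $L\ge128$ be a fixed power of two. The $p$ features form $q$ groups of equal size, and feature $j$ carries a number $x_j\in\mathbb Z_{L^D}$, where $D=O(\log p)$. Let $\phi_j\in\mathbb R^{q+D}$ consist of the indicator vector of its group followed by the $D$ digits of $x_j$ in base $L$.

Let $m=\lceil\log^3p\rceil$, and let $g_j\sim N(0,I_m)$ be independent. Define the columns
$$\mathbf X_j=\begin{pmatrix}\alpha\phi_j\\(1+\zeta)\kappa\,g_j/\sqrt m\end{pmatrix},\qquad\alpha=\frac1{2L\sqrt{D+1}} .$$
The true model $S$ consists of one feature from each group, and its numbers add up to the target. All its coefficients equal $\beta_*=\sqrt{2r\log p}/\kappa$.

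With probability $1-o(1)$,
$$\max_{i,j}\big|g_i'g_j/m-1\{i=j\}\big|=O(1/\log p).\tag{A.4}$$
Suppose that (A.4) holds, $\kappa\le1/5$ and $p$ is large. Then the columns have length at most one and $n\le p$. Moreover,
$$\|\mathbf Xv\|^2\ge(1+\zeta)^2\kappa^2\{\|v\|^2-O(1/\log p)\|v\|_1^2\},$$
so $\mathrm{RE}(s,\kappa)$ holds.

The vector $\sum_{j\in S}\phi_j$ is determined by the target and the $D$ carries of the addition, each of which lies in $\{0,\dots,q-1\}$. Splitting numbers into digits and guessing the carries follows [1]. Since $L^D=O(M^A)$, we can take $L$ so large that $q^D\le M^\zeta$ for large $M$. With the correct carries, we obtain the first block of responses exactly by adding standard normal noise to $\alpha\beta_*\sum_{j\in S}\phi_j$. The second block is
$$y=\frac\theta{\sqrt m}\sum_{j\in S}g_j+\varepsilon',\qquad\theta=(1+\zeta)\sqrt{2r\log p},\quad\varepsilon'\sim N(0,I_m).\tag{A.5}$$

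**Step 2: Parameters and identifiability for part (a).** By decreasing $\epsilon$, we may assume that $x=(1-r)h-\epsilon>1$. Choose $\zeta$ and $r'$ such that
$$r(1+\zeta)^2<r'\le(1+r)/2,\qquad\zeta+x/(1-r')<h .$$
Each group has $P=\lceil M^{1/(1-r')}\rceil$ features, so $p=qP$. Take $A=1+(6q+6)/(1-r)$, choose $L$ as above, and reduce the instance modulo the largest power $L^D\le Q$. For large $M$ we have $L^D\ge p^{2q+2}$.

In the regression to be simulated, the $x_j$ are independent and uniform, and $S$ is chosen uniformly, one feature per group, independently of them.

Let $z$ be uniform on $\{0,\dots,L-1\}^D$, and fix a subspace of dimension at most $2q$. The ball of radius $L\sqrt D$ in this subspace has a $\sqrt D$-net with at most $(3L)^{2q}$ points. By comparison of volumes, a ball of radius $2\sqrt D$ in $\mathbb R^D$ contains at most $(2.5\sqrt{2\pi e})^D\le11^D$ integer points. So $z$ lies within $\sqrt D$ of the subspace with probability at most
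$$(3L)^{2q}(11/L)^D\le(3L)^{2q}L^{-D/2}\le(3L)^{2q}p^{-q-1}.$$

Apply this to the digits of feature $j\in S\setminus T$ and the span of the digit vectors of $(S\cup T)\setminus\{j\}$. There are at most $q(p+1)^q$ pairs $(j,T)$ with $|T|\le q$. With probability $1-o(1)$, every such $T\ne S$ therefore satisfies
$$\|(I-P_T)\mu\|\ge\alpha\beta_*\sqrt D\ge\beta_*/(3L).$$
This implies (2.2) for all $\kappa\le\kappa_0$, where $\kappa_0=\min\{1/5,\sqrt{2r/(Kq)}/(3L)\}$. Thus the regression belongs to $\mathcal C$ with probability $1-o(1)$.

**Step 3: The law of the second block.** Given $S$, we change the joint law of $(y,g_1,\dots,g_p)$ three times, each time by $o(1)$ in total variation.

First, draw $y\sim N(0,I_m)$ and, for $j\in S$, let $g_j$ be $\theta y/\sqrt m$ plus independent standard normal noise. Under both this law and (A.5), the $m$ rows of $(y,(g_j)_{j\in S})$ are independent centered normal vectors. The two covariance matrices tend to the identity and differ by $O(\theta^2/m)$. The Kullback–Leibler divergence is therefore $O(\theta^4/m)=o(1)$.

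Given $y$, call $z_j=g_j'y/\|y\|$ the *score* of feature $j$. The components of the $g_j$ orthogonal to $y$ are independent standard normal vectors. The scores are independent, with law $N(0,1)$ outside $S$ and $N(\theta\|y\|/\sqrt m,1)$ on $S$. The latter mean is $\theta+o_P(1)$, and our second change replaces it by $\theta$.

Third, replace $N(\theta,1)$ by its conditional law $F$ on $(-\infty,\theta+\log^{1/4}p]$. The density of $F$ with respect to $N(0,1)$ is at most $1/\varpi$, where
$$\varpi=\tfrac12\exp(-\theta^2/2-\theta\log^{1/4}p)=p^{-r(1+\zeta)^2-o(1)} .$$
Hence $N(0,1)=\varpi F+(1-\varpi)F_0$ for a distribution $F_0$, and both $F$ and $F_0$ can be sampled by rejection. This device is related to the rejection kernels of [4].

The resulting law has the following description. In each group, mark the informative feature, and mark each other feature independently with probability $\varpi$. Marked features receive scores from $F$, and unmarked features receive scores from $F_0$.

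**Step 4: The reduction for part (a).** Take a planted instance. For each group, draw $N=1+\mathrm{Bin}(P-1,\varpi)$, and stop if $N<M$. Since $\varpi P/M\to\infty$, stopping has probability $o(1)$. Fill the group with the $M$ entries of the corresponding list and $P-M$ new uniform numbers. Mark the $M$ entries and $N-M$ of the new numbers, and shuffle the group.

The numbers are now independent and uniform. Independently of them, the marked set is a uniform set of size $N$, and the planted entry is uniform within it. This is the law of the marks in Step 3, conditioned on $N\ge M$ in every group. We can thus generate $y$, the scores and the vectors $g_j$ from the marks alone, without knowing $S$.

Suppose that an algorithm selects on $\mathcal C$ in time $O(p^x)$. Run it, with this time limit, once for each vector of carries, and check each output against the $q$-SUM instance. With the correct carries, the joint law of its input and $S$ is within $o(1)$ of that in Steps 1 and 2. It therefore finds the planted solution with probability at least $2/3-o(1)$. The total time is
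$$O(M^\zeta p^x)=O(M^{\zeta+x/(1-r')}),$$
whose exponent is less than $h$. This contradicts the planted conjecture.

**Step 5: Part (b).** Take any instance that has a solution. Multiply all numbers and the modulus by a power of two so that the modulus becomes $L^D$. Let $p=qM$ and $\kappa=1/\log p$, with one feature for each entry.

We first isolate one solution, in the manner of [20]. For each list in turn, choose $i$ uniformly from $\{0,\dots,\lceil\log_2M\rceil\}$ and keep each entry with probability $2^{-i}$. Suppose that $N$ entries of this list occur in the remaining solutions. If $N\le2^i<2N$, exactly one of them is kept with probability at least $1/(2e)$. So a unique solution $S$ remains with probability $M^{-o(1)}$. Set $\phi_j=0$ for the discarded entries.

On this event the model is identifiable. Indeed, suppose that $|T|\le q$ and
$$\xi=\Big\|\sum_{j\in T}c_j\phi_j-\sum_{j\in S}\phi_j\Big\|<\frac1{qL+1}.$$
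The indicator coordinates force $T$ to contain exactly one kept entry from each group, with $|c_j-1|\le\xi$. Every coordinate of the integer vector $\sum_{j\in T}\phi_j-\sum_{j\in S}\phi_j$ then has absolute value at most $(qL+1)\xi<1$. So $T$ is a solution, and $T=S$. Consequently every $T\ne S$ with $|T|\le q$ satisfies
$$\|(I-P_T)\mu\|\ge\frac{\alpha\beta_*}{qL+1}=\Omega(\log p),$$
which gives (2.2) for large $p$.

Now guess the carries at random, and give the algorithm pure noise in place of the second block (A.5). If the carries are correct and (A.4) holds, the mean of its input is at distance $(1+o(1))\theta\sqrt q$ from $\mu$. The algorithm returns $S$ with probability at least $2/3$ under $N(\mu,I)$. By the Neyman–Pearson lemma, it returns $S$ on our input with probability at least
$$\Phi\big(-(1+o(1))\theta\sqrt q\big)=p^{-qr(1+\zeta)^2-o(1)},$$
where $\Phi$ is the standard normal distribution function.

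Repeating the whole trial and checking the outputs solves the instance, with high probability, in time $M^{x+qr(1+\zeta)^2+\zeta+o(1)}$. This holds for every $A$ and every small $\zeta$. The worst-case conjecture therefore gives $x+qr\ge h$. $\square$
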